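\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{tikz}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\DeclareMathOperator{\co}{co}
\providecommand{\ams}[1]{\textbf{AMS Classification:} #1}

\begin{document}

\title{The Maximax Minimax Quotient Theorem in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    We study a fractional program from optimal control in which the ratio of a maximum and a minimax over two convex sets $X$ and $Y$ is maximized over all directions.
    Bouvier and Ornik solved it for a segment $X$ and a polytope $Y$, and left the case $\dim X > 1$ open.
    We solve it for compact convex sets of any dimension: the maximum is reached along a vertex of the difference body $X - X$.
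    We also compute the exact worst-case loss of any other closed set of directions, which shows that no vertex can be omitted.
    Finally, we prove that the edge directions of a polytope $X$ lose at most a factor $\dim X$, and that parallelotopes are the only extremal case.
    This last result rests on an inequality between the mean width of a polytope and the slopes of its edges.
\end{abstract}

\ams{49K35; 90C32; 90C47; 52A40}

\section{Introduction}

A fractional program asks for the extremum of a ratio of two functions. The linear case reduces to linear programming \cite{charnes}, but explicit solutions are rare when the numerator and the denominator are themselves optimal values. One such ratio, the Maximax Minimax Quotient $r_{X,Y}(d)$, was introduced by Bouvier, Xu and Ornik \cite{SIAM_CT}. It measures how much slower a driftless system moves in direction $d$ after losing control authority over some of its actuators. The set $X$ contains the velocities produced by the lost actuators, and $Y$ those produced by the remaining ones.

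The Maximax Minimax Quotient Theorem of Bouvier and Ornik \cite{BO} states that if $X$ is a segment and $Y$ is a polytope, then $r_{X,Y}$ is maximal in a direction parallel to $X$. It extends the symmetric case of \cite{SIAM_CT}, and it yields the quantitative resilience of generalized integrators to the loss of one actuator \cite{integrators}. For linear systems with drift, bounds on this resilience are given in \cite{linear}. The proof in \cite{BO} rotates $d$ in a plane containing $X$, and the case $\dim X > 1$, which corresponds to several lost actuators, is proposed there as future work. To our knowledge it has not been solved since.

We settle this case, for all compact convex sets, and establish three results. First, the maximum of $r_{X,Y}$ is reached at a vertex of $X - X$, and for polytopes it is obtained with one linear program per vertex. Second, for every closed set of directions we determine the exact fraction of the maximum that it guarantees for all $Y$. In particular, the vertices of $X - X$ give the smallest set of directions for which the theorem can hold. Third, we determine what remains of the rule of \cite{BO} in higher dimension. The directions parallel to the edges of a polytope $X$ may miss the maximum, but they always achieve the fraction $1/\dim X$ of it, and this constant is optimal. Setting $\dim X = 1$ in the first or the third result gives back the theorem of \cite{BO}.

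The sections are arranged in the following way.
Section~\ref{sec:prelim} defines the quotient and reduces its maximization to that of a convex function.
Section~\ref{sec:main} contains the main theorem, whose proof is assembled from the lemmas of Section~\ref{sec:lemmas}.
Section~\ref{sec:slopes} proves the inequality on the slopes of edges that one of these lemmas requires.
Section~\ref{sec:example} works out a planar example.

\emph{Notation:}
The interior, boundary and convex hull of $K \subset \mathbb{R}^n$ are $K^\circ$, $\partial K$ and $\co(K)$, and $\dim K$ is the dimension of its affine hull. We write $K \pm L := \{a \pm b : a \in K,\ b \in L\}$. The Euclidean unit sphere is $\mathbb{S}$ and $B_\varepsilon(x)$ is the closed ball of center $x$ and radius $\varepsilon$. We set $\mathbb{R}^+ := [0,\infty)$ and $\mathbb{R}^+ T := \{\lambda d : \lambda \geq 0,\ d \in T\}$.
A polytope is the convex hull of finitely many points, a zonotope is a finite sum of segments, and a parallelotope is the image of a cube by an injective affine map.
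A nonempty compact convex set $K$ has support function $h_K(u) := \max_{z \in K} \langle u, z\rangle$. If $0 \in K^\circ$, it has radial function $\rho_K(d) := \max\{\lambda \geq 0 : \lambda d \in K\}$ for $d \neq 0$, and gauge $\gamma_K := 1/\rho_K$ with $\gamma_K(0) := 0$. The gauge is convex, continuous and positively homogeneous, and $K = \{\gamma_K \leq 1\}$. The standard facts of convex geometry that we use can be found in \cite{schneider}.

\section{Preliminaries}\label{sec:prelim}

In the whole paper $X \subset \mathbb{R}^n$ is a compact convex set with $\dim X \geq 1$.

\begin{definition}
    A set $Y \subset \mathbb{R}^n$ is \emph{admissible} if it is compact, convex and $-X \subset Y^\circ$. It is \emph{strictly convex} if the open segment between any two distinct points of $Y$ lies in $Y^\circ$.
\end{definition}

For an admissible $Y$ and $d \in \mathbb{S}$, the \emph{Maximax Minimax Quotient} of \cite{BO} is
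\begin{equation}\label{eq:r}
    r_{X,Y}(d) := \frac{\underset{x\, \in\, X,\ y\, \in\, Y}{\max} \big\{ \|x + y\| : x + y \in \mathbb{R}^+d \big\} }{ \underset{x\, \in\, X}{\min} \big\{ \underset{y\, \in\, Y}{\max} \big\{ \|x + y\| : x + y \in \mathbb{R}^+d \big\} \big\} }.
\end{equation}
For $x \in X$ and $d \neq 0$ let $\lambda^*(x,d) := \rho_{x+Y}(d) = \max\{\lambda \geq 0 : \lambda d - x \in Y\}$. When $d \in \mathbb{S}$, the numerator and the denominator of \eqref{eq:r} are the maximum and the minimum of $\lambda^*(\cdot, d)$ over $X$. Since $Y$ is convex and $-x \in Y^\circ$, for all $\lambda \geq 0$ we have
\begin{equation}\label{eq:interior}
    \lambda d - x \in Y^\circ \iff \lambda < \lambda^*(x,d).
\end{equation}
We will work with the three compact convex sets
\begin{equation*}
    N := X + Y, \qquad M := \bigcap_{x\, \in\, X} (x + Y) \qquad \text{and} \qquad D := X - X.
\end{equation*}
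The first two describe the quotient. The third, called the \emph{difference body} of $X$, does not depend on $Y$ and satisfies $D = -D$. We begin by checking that \eqref{eq:r} makes sense beyond polytopes.

\begin{proposition}\label{prop:well-defined}
    Let $Y$ be admissible and $d \neq 0$. Then,
    \begin{enumerate}[(i)]
        \item $0 \in M^\circ$ and $M \subset N$,
        \item $\max_{x \in X} \lambda^*(x,d)$ exists and equals $\rho_N(d)$,
        \item $\min_{x \in X} \lambda^*(x,d)$ exists and equals $\rho_M(d) > 0$.
    \end{enumerate}
\end{proposition}
\begin{proof}
    (i) By compactness there is $\varepsilon > 0$ with $B_\varepsilon(0) - X \subset Y$, that is, $B_\varepsilon(0) \subset M$. For any $x \in X$ we have $M \subset x + Y \subset N$.

    (ii) The set $N$ is the union of the sets $x + Y$, and one of them contains $\rho_N(d) d$.

    (iii) Let $b := \rho_M(d)$. Then $b \leq \lambda^*(x,d)$ for all $x \in X$. For each integer $j \geq 1$ there is $x_j \in X$ with $(b + 1/j)d - x_j \notin Y$. A limit point $x \in X$ of this sequence satisfies $bd - x \notin Y^\circ$, so $\lambda^*(x,d) \leq b$ by \eqref{eq:interior}.
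\end{proof}

Hence $r_{X,Y} = \rho_N / \rho_M$. We use this formula to define $r_{X,Y}(d)$ for all $d \neq 0$. The resulting function is continuous, at least $1$, and constant on open rays from the origin. Our goal is to find
\begin{equation*}
    r^*_{X,Y} := \max_{d\, \in\, \mathbb{S}} r_{X,Y}(d).
\end{equation*}
The next result replaces the quotient by a convex function on $D$.

\begin{theorem}\label{thm:gauge}
    Let $Y$ be admissible. Then $r_{X,Y}(v) \geq 1 + \gamma_M(v)$ for all nonzero $v \in D$, and
    \begin{equation*}
        r^*_{X,Y} = 1 + \max_{v\, \in\, D} \gamma_M(v) > 1.
    \end{equation*}
\end{theorem}
\begin{proof}
    Let $v = x' - x \neq 0$ with $x, x' \in X$. Since $\rho_M(v) v \in x + Y$, adding $v$ gives $(1 + \rho_M(v)) v \in x' + Y \subset N$. Thus $\rho_N(v) \geq 1 + \rho_M(v)$, and division by $\rho_M(v)$ gives the first claim. As $D \neq \{0\}$, we obtain $r^*_{X,Y} \geq 1 + \max_D \gamma_M > 1$.

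    Conversely, let $d \in \mathbb{S}$ maximize $r_{X,Y}$, and set $t := r^*_{X,Y}$ and $b := \rho_M(d)$. By Proposition~\ref{prop:well-defined} and \eqref{eq:interior} there are $x_N, x_M \in X$, $y_N \in Y$ and $y_M \in \partial Y$ with
    \begin{equation}\label{eq:optimizers}
        x_N + y_N = t b d \qquad \text{and} \qquad x_M + y_M = b d.
    \end{equation}
    Define $v := x_N - x_M \in D$ and $y := \frac{v}{t-1} - x_M$. Then $y_N + (t-1) y = tbd - t x_M = t y_M$, so
    \begin{equation}\label{eq:homothety}
        y_M = \frac{1}{t}\, y_N + \Big(1 - \frac{1}{t}\Big) y.
    \end{equation}
    If $y$ were in $Y^\circ$, then \eqref{eq:homothety} would put $y_M$ in $Y^\circ$. Therefore $y \notin Y^\circ$. In particular $v \neq 0$, because $-x_M \in Y^\circ$. Now \eqref{eq:interior} yields $\rho_M(v) \leq \lambda^*(x_M, v) \leq \frac{1}{t-1}$, that is, $t \leq 1 + \gamma_M(v)$.
\end{proof}

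\begin{definition}
    A \emph{vertex} of a compact convex set is an extreme point, i.e., a point of the set that is not the midpoint of two distinct points of the set. We denote by $V$ the set of vertices of $D$.
\end{definition}

Minkowski's theorem gives $D = \co(V)$, and $0 \notin V$ because $D = -D \neq \{0\}$. Each $v \in V$ can be written in only one way as $v = x_v^+ - x_v^-$ with $x_v^+, x_v^- \in X$. Indeed, if $v = a - b = a' - b'$ with $a, b, a', b' \in X$, then $v$ is the midpoint of $a - b'$ and $a' - b$, so $a - b' = v$ and $b = b'$.

\begin{definition}
    A \emph{test set} is a nonempty closed subset $T$ of $\mathbb{S}$. Its \emph{efficiency} is
    \begin{equation*}
        \theta_X(T) := \max\big\{ \theta \geq 0 : \theta D \subset D_T \big\}, \qquad \text{where} \quad D_T := \co\big( D \cap \mathbb{R}^+ T \big).
    \end{equation*}
\end{definition}

The set $D_T$ is compact and $0 \in D_T \subset D$, so this maximum exists and belongs to $[0,1]$. When $X$ is a polytope, we denote by $E$ the test set of all unit vectors parallel to an edge of $X$, with both orientations. A segment is its own edge.

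\section{The Generalized Maximax Minimax Quotient Theorem}\label{sec:main}

\begin{theorem}[Generalized Maximax Minimax Quotient Theorem]\label{thm:main}
    Let $X \subset \mathbb{R}^n$ be a compact convex set of dimension $k \geq 1$, and let $V$ be the set of vertices of $X - X$.
    \begin{enumerate}[(i)]
        \item For every admissible $Y$,
        \begin{equation}\label{eq:main}
            \max_{d\, \in\, \mathbb{S}} r_{X,Y}(d) = \max_{v\, \in\, V} r_{X,Y}(v) = 1 + \max_{v\, \in\, V} \frac{1}{\lambda^*(x_v^-, v)}.
        \end{equation}
        If $Y$ is strictly convex, then every maximizer of $r_{X,Y}$ is a positive multiple of some $v \in V$.

        \item For every test set $T$, the infima over all admissible $Y$ satisfy
        \begin{equation}\label{eq:efficiency}
            \inf_Y \frac{\max_{d \in T} r_{X,Y}(d) - 1}{r^*_{X,Y} - 1} = \inf_Y \frac{\max_{d \in T} r_{X,Y}(d)}{r^*_{X,Y}} = \theta_X(T).
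        \end{equation}
        The set $T$ contains a maximizer of $r_{X,Y}$ for every admissible $Y$ if and only if $v/\|v\| \in T$ for all $v \in V$. If $X$ is a polytope (resp.\ a zonotope), both statements remain true when $Y$ is restricted to polytopes (resp.\ zonotopes).

        \item If $X$ is a polytope, then $\theta_X(E) \geq 1/k$, with equality if and only if $X$ is a parallelotope. Consequently, for every admissible $Y$,
        \begin{equation}\label{eq:edges}
            \max_{d\, \in\, \mathbb{S}} r_{X,Y}(d) - 1 \leq k \Big( \max_{e\, \in\, E} r_{X,Y}(e) - 1 \Big).
        \end{equation}
    \end{enumerate}
\end{theorem}
\begin{proof}
    (i) Lemma~\ref{lemma:vertex} derives \eqref{eq:main} from Theorem~\ref{thm:gauge}, and Lemma~\ref{lemma:strict} treats strictly convex sets.

    (ii) For an admissible $Y$ let $a := \max_{d \in T} r_{X,Y}(d)$. Lemma~\ref{lemma:guarantee} and $a \leq r^*_{X,Y}$ give
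    \begin{equation*}
        \theta_X(T) \leq \frac{a - 1}{r^*_{X,Y} - 1} \leq \frac{a}{r^*_{X,Y}}.
    \end{equation*}
    For each $\theta > \theta_X(T)$, Lemma~\ref{lemma:worst} builds an admissible $Y$ for which the last ratio is less than $\theta$. This $Y$ is the sum of $-X$ and a parallelotope, so it is a polytope or a zonotope whenever $X$ is one. We have proved \eqref{eq:efficiency} for all three classes of sets $Y$.

    By \eqref{eq:efficiency}, $T$ contains a maximizer for every $Y$ exactly when $\theta_X(T) = 1$, i.e., when $D_T = D$. If $V \subset \mathbb{R}^+ T$, then $D = \co(V) \subset D_T$. Conversely, a vertex of $D$ that lies in the convex hull of a subset of $D$ must belong to that subset. Hence $D_T = D$ implies $V \subset \mathbb{R}^+ T$.

    (iii) Lemma~\ref{lemma:edges} shows that $\theta_X(E) > 1/k$ when $X$ is not a parallelotope, and Lemma~\ref{lemma:cube} that $\theta_X(E) = 1/k$ when it is one. Then \eqref{eq:edges} follows from (ii).
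\end{proof}

For a segment $X = [x_1, x_2]$ we have $V = \{\pm(x_2 - x_1)\}$. In \cite{BO} the vectors $x_1$ and $x_2 \neq 0$ are collinear, so \eqref{eq:main} becomes $r^*_{X,Y} = \max\{r_{X,Y}(x_2), r_{X,Y}(-x_2)\}$, which is the theorem proved there. Inequality \eqref{eq:edges} with $k = 1$ gives the same conclusion.

When $X$ and $Y$ are polytopes, $V$ is finite and each $\lambda^*(x_v^-, v)$ is the value of one linear program. In the control problem of \cite{integrators}, $X$ is the image of a box of $\mathbb{R}^p$ by the matrix $C$ of the $p$ lost actuators, and the quantitative resilience of a resilient driftless system is $1/r^*_{X,Y}$. Then $D$ is a translate of $2X$, so \eqref{eq:main} computes this resilience with at most $2^p$ linear programs. Moreover, every edge of $X$ is parallel to a column of $C$. By \eqref{eq:edges}, the values of $r_{X,Y}$ at the nonzero columns and their opposites determine $r^*_{X,Y} - 1$ within a factor $\operatorname{rank} C$.

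Formula \eqref{eq:main} also has a metric meaning. For distinct $x, x' \in X$, the number $\log\big(1 + 1/\lambda^*(x, x' - x)\big)$ is the Funk distance from $-x'$ to $-x$ in $Y^\circ$ \cite[Definition 2.1]{funk}. Thus $\log r^*_{X,Y}$ is the Funk diameter of $-X$. The homothety in \eqref{eq:homothety} is of the same kind as the one describing the balls of this metric \cite[Proposition 5.1]{funk}.

\section{Supporting Lemmata}\label{sec:lemmas}

We now prove the six lemmas invoked above, two for each part of Theorem~\ref{thm:main}.

\begin{lemma}\label{lemma:vertex}
    For every admissible $Y$, the maxima in \eqref{eq:main} exist and both equalities hold.
\end{lemma}
\begin{proof}
    Let $t := r^*_{X,Y}$. By Theorem~\ref{thm:gauge}, the maximum of $\gamma_M$ over $D$ is $t - 1$. A maximizer is a convex combination of finitely many vertices and $\gamma_M$ is convex, so $\gamma_M(v) = t - 1$ for some $v \in V$. Theorem~\ref{thm:gauge} then gives $r_{X,Y}(v) \geq t$, hence $r_{X,Y}(v) = t$. This is the first equality.

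    Every $w \in V$ satisfies $\lambda^*(x_w^-, w) \geq \rho_M(w) \geq \frac{1}{t-1}$. For the vertex $v$ found above, let $\lambda := \lambda^*(x_v^-, v)$. Since $(1 + \lambda) v - x_v^+ = \lambda v - x_v^- \in Y$, we have
    \begin{equation*}
        1 + \lambda \leq \rho_N(v) = t \rho_M(v) = \frac{t}{t-1}.
    \end{equation*}
    Thus $\lambda = \frac{1}{t-1}$, which proves the second equality.
\end{proof}

\begin{lemma}\label{lemma:strict}
    If $Y$ is admissible and strictly convex, then every maximizer $d \in \mathbb{S}$ of $r_{X,Y}$ is a positive multiple of a vertex of $D$.
\end{lemma}
\begin{proof}
    We associate to $d$ the quantities $t$, $b$, $x_N$, $x_M$, $y_N$, $y_M$, $v$ and $y$ from the second part of the proof of Theorem~\ref{thm:gauge}. Every $w \in D$ has $\gamma_M(w) \leq t - 1$, so $\frac{w}{t-1} \in M \subset x_M + Y$. The injective affine map $f(w) := \frac{w}{t-1} - x_M$ therefore sends $D$ into $Y$. In particular $y = f(v) \in Y$.

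    Since $y_M \in \partial Y$, strict convexity and \eqref{eq:homothety} force $y = y_N = y_M$. Subtracting the equations \eqref{eq:optimizers} gives $v = (t-1) b d$. If $v$ were the midpoint of two distinct points of $D$, then $f(v) = y_M$ would be the midpoint of two distinct points of $Y$ and would lie in $Y^\circ$. Hence $v \in V$.
\end{proof}

\begin{lemma}\label{lemma:guarantee}
    For every test set $T$ and every admissible $Y$, $\ \max_{d \in T} r_{X,Y}(d) - 1 \geq \theta_X(T) \big( r^*_{X,Y} - 1 \big)$.
\end{lemma}
\begin{proof}
    Let $a := \max_{d \in T} r_{X,Y}(d) \geq 1$. The first claim of Theorem~\ref{thm:gauge} shows that $\gamma_M \leq a - 1$ on $D \cap \mathbb{R}^+ T$. By convexity this bound holds on $D_T$, and thus on $\theta_X(T) D$. By homogeneity and Theorem~\ref{thm:gauge}, the maximum of $\gamma_M$ over $\theta_X(T) D$ is $\theta_X(T)(r^*_{X,Y} - 1)$.
\end{proof}

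\begin{lemma}\label{lemma:worst}
    Let $T$ be a test set and $\theta > \theta_X(T)$. There is a parallelotope $K$ such that $Y := K - X$ is admissible and $\max_{d \in T} r_{X,Y}(d) < \theta\, r^*_{X,Y}$.
\end{lemma}
\begin{proof}
    For any compact convex $K$ with $0 \in K^\circ$, the set $Y = K - X$ is admissible. A point $z$ belongs to $M$ if and only if $z - X \subset K - X$. In terms of support functions this reads $\langle \cdot, z \rangle + h_{-X} \leq h_K + h_{-X}$, which means $z \in K$. Therefore,
    \begin{equation}\label{eq:K}
        M = K \qquad \text{and} \qquad N = D + K.
    \end{equation}

    Since $\theta D \not\subset D_T$, there is $u \in \mathbb{S}$ with $0 \leq h_{D_T}(u) < \theta h_D(u)$. We complete $u$ into an orthonormal basis $u, u_2, \ldots, u_n$ and define the box
    \begin{equation*}
        Q := \big\{ z \in \mathbb{R}^n : -L \leq \langle u, z \rangle \leq \theta h_D(u),\ \ |\langle u_j, z \rangle| \leq L \text{ for } 2 \leq j \leq n \big\},
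    \end{equation*}
    with $L$ so large that $D_T \subset Q^\circ$. In particular $0 \in Q^\circ$.

    The compact sets $\big( (D + \varepsilon Q) \cap \mathbb{R}^+ T \big) \setminus Q^\circ$ shrink as $\varepsilon > 0$ decreases. Their intersection is $(D \cap \mathbb{R}^+ T) \setminus Q^\circ = \emptyset$, so one of them is empty. We fix such an $\varepsilon$ and take $K := \varepsilon Q$. By \eqref{eq:K} we have $M = \varepsilon Q$ and $N \cap \mathbb{R}^+ T \subset Q$. Hence, for all $d \in T$,
    \begin{equation*}
        r_{X,Y}(d) \leq \frac{\rho_Q(d)}{\varepsilon \rho_Q(d)} = \frac{1}{\varepsilon}.
    \end{equation*}
    On the other hand, a point $v \in D$ with $\langle u, v \rangle = h_D(u)$ has $\gamma_Q(v) \geq 1/\theta$. Theorem~\ref{thm:gauge} then gives $r^*_{X,Y} \geq 1 + \frac{1}{\varepsilon \theta}$, so $\theta\, r^*_{X,Y} > 1/\varepsilon$.
\end{proof}

We turn to the edges of $X$. The bound $\theta_X(E) \geq 1/k$ is a statement about polytopes alone: any linear form achieves at least $1/k$ of its total variation over $X$ on some chord parallel to an edge. For zonotopes it can be deduced from the known fact that the $\ell_1$ sensitivities of a matrix of rank $k$ add up to at most $k$, see for instance \cite{sensitivity}. A general polytope is not a sum of segments, so we argue through its mean width. With $\varphi(w) := (2\pi)^{-k/2} \exp(-\|w\|^2/2)$, we define for a polytope $P \subset \mathbb{R}^k$
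\begin{equation}\label{eq:kappa}
    \kappa(P) := \sqrt{\frac{\pi}{2}} \int_{\mathbb{R}^k} h_P(w) \varphi(w)\, dw.
\end{equation}
This multiple of the mean width is normalized so that $\kappa([-u,u]) = 1$ for a unit vector $u$.

We also need John's theorem \cite{john, ball}. It states that a compact convex set $P = -P$ of dimension $k$ in $\mathbb{R}^k$ has an invertible linear image $P' \supset B_1(0)$ for which there are finitely many unit vectors $u_i \in \partial P'$ and weights $c_i > 0$ with
\begin{equation}\label{eq:john}
    \sum_i c_i\, u_i u_i^\top = I_k.
\end{equation}
In this position the cube is known to have the largest mean width \cite{SS, barthe}. We include the short argument in the next proof because we need its equality case.

\begin{lemma}\label{lemma:edges}
    If $X$ is a polytope of dimension $k$ and is not a parallelotope, then $\theta_X(E) > 1/k$.
\end{lemma}
\begin{proof}
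    The set $\mathbb{R}^+ E$ is the union of the lines through $0$ parallel to the edges of $X$. Thus $D$ and $D_E$ are unchanged when $X$ is translated, and an injective linear map applied to $X$ acts on them by that same map. We may therefore assume that $X \subset \mathbb{R}^k$, that $B_1(0) \subset D$, and that \eqref{eq:john} holds with unit vectors $u_i \in \partial D$.

    An edge of $D$ is the set where some linear form is maximal on $D$. It equals $F^+ - F^-$, where $F^+$ and $F^-$ are the faces of $X$ on which this form is maximal and minimal. One of these two faces must be a segment parallel to the edge. So every unit vector $e$ parallel to an edge of $D$ belongs to $E$, and $\pm e \in D_E$ because $B_1(0) \subset D$. For each $u \in \mathbb{R}^k$, Lemma~\ref{lemma:steep} below provides such an $e$ with
    \begin{equation*}
        h_D(u) \leq \kappa(D)\, |\langle u, e \rangle| \leq \kappa(D)\, h_{D_E}(u).
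    \end{equation*}
    Hence $D \subset \kappa(D) D_E$, that is, $\theta_X(E) \geq 1/\kappa(D)$. It remains to show that $\kappa(D) < k$.

    A hyperplane supporting $D$ at $u_i$ also supports $B_1(0)$ there, so $h_D(\pm u_i) = 1$. By \eqref{eq:john}, $w = \sum_i c_i \langle w, u_i \rangle u_i$ for all $w \in \mathbb{R}^k$, and the sublinearity of $h_D$ gives
    \begin{equation}\label{eq:h bound}
        h_D(w) \leq \sum_i c_i\, |\langle w, u_i \rangle|.
    \end{equation}
    Integrating \eqref{eq:h bound} and taking the trace of \eqref{eq:john}, we get $\kappa(D) \leq \sum_i c_i = k$.

    Suppose that $\kappa(D) = k$. By continuity, \eqref{eq:h bound} is then an equality for all $w$. At $w = u_j$ this gives $\sum_i c_i |\langle u_j, u_i \rangle| = 1 = \sum_i c_i \langle u_j, u_i \rangle^2$, so each $|\langle u_j, u_i \rangle|$ is $0$ or $1$. Up to signs and repetitions the $u_i$ thus form an orthonormal basis, and by \eqref{eq:john} each basis vector carries total weight $1$. In this basis $h_D(w) = |w_1| + \cdots + |w_k|$, so $D = [-1,1]^k$.

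    Then $X$ has width $1$ along each axis, and after a translation $X \subset [-\frac12, \frac12]^k$. Every $\sigma \in \{-1,1\}^k$ is a difference $x' - x$ of points of $X$, which is possible only with $x' = \sigma/2$. Therefore $X = [-\frac12, \frac12]^k$, contrary to our assumption.
\end{proof}

\begin{lemma}\label{lemma:cube}
    If $X$ is a parallelotope of dimension $k$, then $\theta_X(E) = 1/k$.
\end{lemma}
\begin{proof}
    By the invariance noted in the previous proof we can take $X = [0,1]^k \subset \mathbb{R}^k$. Then $D = [-1,1]^k$ and $D_E = \{ z : |z_1| + \cdots + |z_k| \leq 1 \}$. So $\theta D \subset D_E$ if and only if $k \theta \leq 1$.
\end{proof}

Only Lemma~\ref{lemma:steep} is still missing from the proof of Theorem~\ref{thm:main}.

\section{Slopes of Edges}\label{sec:slopes}

The proof of Lemma~\ref{lemma:edges} used the fact that a polytope which is long in a direction $u$, compared with its mean width, has an edge that is steep for $u$. To prove it, we smooth the support function of a polytope $P$ of dimension $k$ in $\mathbb{R}^k$ by setting
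\begin{equation*}
    H(z) := \int_{\mathbb{R}^k} h_P(z + w) \varphi(w)\, dw = \int_{\mathbb{R}^k} h_P(w) \varphi(w - z)\, dw.
\end{equation*}
The function $H$ is infinitely differentiable, and a bound on the slopes of the edges will become a differential inequality for $H$. The first lemma combines Gaussian integration by parts with the classical fact that the second derivative of $h_P$ is carried by the normal cones of the edges. Nothing in this section depends on the results above.

\begin{lemma}\label{lemma:hessian}
    For each $z \in \mathbb{R}^k$ there are weights $\omega_{vv'} \geq 0$, indexed by the edges $[v,v']$ of $P$, such that
    \begin{equation}\label{eq:hessian}
        \nabla^2 H(z) = \sum_{[v,v']} \omega_{vv'}\, (v - v')(v - v')^\top.
    \end{equation}
    Moreover, $\operatorname{tr} \nabla^2 H(z) = H(z) - \langle z, \nabla H(z) \rangle$.
\end{lemma}
\begin{proof}
    For a vertex $v$ of $P$ let $C_v := \{ w : h_P(w) = \langle w, v \rangle \}$ be its normal cone. These polyhedral cones cover $\mathbb{R}^k$ and have disjoint interiors. The function $h_P$ is Lipschitz with gradient $v$ on $C_v^\circ$. Differentiation under the integral sign thus gives
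    \begin{equation*}
        \nabla H(z) = \sum_v m_v(z)\, v \quad \text{and} \quad \nabla^2 H(z) = \sum_v v\, \nabla m_v(z)^\top, \quad \text{where} \quad m_v(z) := \int_{C_v} \varphi(w - z)\, dw.
    \end{equation*}

    The facets of $C_v$ are the sets $C_v \cap C_{v'}$, where $v'$ ranges over the vertices joined to $v$ by an edge. The outer unit normal of $C_v$ on such a facet is $\frac{v' - v}{\|v' - v\|}$. Let
    \begin{equation*}
        \omega_{vv'} = \omega_{v'v} := \frac{1}{\|v - v'\|} \int_{C_v \cap\, C_{v'}} \varphi(w - z)\, d\mu(w) \geq 0,
    \end{equation*}
    with $\mu$ the $(k-1)$-dimensional Hausdorff measure. The divergence theorem applies on $C_v$ thanks to the rapid decay of $\varphi$, and yields
    \begin{equation*}
        \nabla m_v(z) = -\int_{C_v} (\nabla \varphi)(w - z)\, dw = \sum_{v'} \omega_{vv'} (v - v').
    \end{equation*}
    Each edge therefore contributes $\omega_{vv'} \big( v (v - v')^\top + v' (v' - v)^\top \big) = \omega_{vv'} (v - v')(v - v')^\top$ to $\nabla^2 H(z)$, which proves \eqref{eq:hessian}.

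    Finally, $-(\nabla \varphi)(w - z) = (w - z) \varphi(w - z)$ and $\langle v, w \rangle = h_P(w)$ on $C_v$, so
    \begin{equation*}
        \operatorname{tr} \nabla^2 H(z) = \sum_v \langle v, \nabla m_v(z) \rangle = \sum_v \int_{C_v} \langle v, w - z \rangle\, \varphi(w - z)\, dw = H(z) - \langle z, \nabla H(z) \rangle. \qedhere
    \end{equation*}
\end{proof}

\begin{lemma}\label{lemma:steep}
    Let $P = -P$ be a polytope of dimension $k$ in $\mathbb{R}^k$ and $u \in \mathbb{R}^k$. Then there is a unit vector $e$ parallel to an edge of $P$ such that $h_P(u) \leq \kappa(P)\, |\langle u, e \rangle|$.
\end{lemma}
\begin{proof}
    The case $u = 0$ is clear. Otherwise, since the edge directions of $P$ span $\mathbb{R}^k$, we can rescale $u$ so that the largest value of $|\langle u, e \rangle|$ over the unit vectors $e$ parallel to an edge is $1$. We must show that $h_P(u) \leq \kappa(P)$.

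    Define $F(s) := H(su)$ and $q(s) := F(s) - s F'(s)$. Every edge $[v,v']$ satisfies $\langle u, v - v' \rangle^2 \leq \|v - v'\|^2$, so Lemma~\ref{lemma:hessian} gives
    \begin{equation*}
        F''(s) = u^\top \nabla^2 H(su)\, u \leq \operatorname{tr} \nabla^2 H(su) = q(s).
    \end{equation*}
    For $s \geq 0$ we deduce $q'(s) = -s F''(s) \geq -s q(s)$. Thus $q(s) \exp(s^2/2)$ is nondecreasing on $\mathbb{R}^+$, and $q(s) \geq F(0) \exp(-s^2/2)$. For $s > 0$, the function $G(s) := \frac{F(s) - F(0)}{s}$ then satisfies
    \begin{equation}\label{eq:G}
        G'(s) = \frac{F(0) - q(s)}{s^2} \leq F(0)\, \frac{1 - \exp(-s^2/2)}{s^2}.
    \end{equation}

    Because $P = -P$, the function $h_P$ is a norm and $F$ is even. Hence $G(s) \to F'(0) = 0$ as $s \to 0$. The triangle inequality gives $|h_P(su + w) - s h_P(u)| \leq h_P(w)$, so $|F(s) - s h_P(u)| \leq F(0)$ and $G(s) \to h_P(u)$ as $s \to \infty$. We integrate \eqref{eq:G} over $(0,\infty)$ and use an integration by parts:
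    \begin{equation*}
        h_P(u) \leq F(0) \int_0^\infty \frac{1 - \exp(-s^2/2)}{s^2}\, ds = F(0) \int_0^\infty \exp(-s^2/2)\, ds = \sqrt{\frac{\pi}{2}}\, H(0).
    \end{equation*}
    By \eqref{eq:kappa}, the last quantity is $\kappa(P)$.
\end{proof}

\section{Illustration}\label{sec:example}

We take the hexagon $Y = \{ y \in \mathbb{R}^2 : |y_2| \leq 2,\ |y_1| + |y_2| \leq 3 \}$ from the example of \cite{BO}, and we widen the segment used there into the square $X = [0, \frac32] \times [-\frac12, 1]$. Then $Y$ is admissible, $D = [-\frac32, \frac32]^2$, and
\begin{align*}
    M &= \big\{ z : -1 \leq z_2 \leq \tfrac32,\ \ -\tfrac12 \leq z_1 + z_2 \leq \tfrac52,\ \ -1 \leq z_1 - z_2 \leq 2 \big\}, \\
    N &= \big\{ z : -3 \leq z_1 \leq \tfrac92,\ \ -\tfrac52 \leq z_2 \leq 3,\ \ -\tfrac72 \leq z_1 + z_2 \leq \tfrac{11}{2},\ \ -4 \leq z_1 - z_2 \leq 5 \big\}.
\end{align*}
These sets are drawn in Figure~\ref{fig:sets}.

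\begin{figure}[htbp!]
    \centering
    \begin{tikzpicture}[scale = 0.9]
        \draw[red, thick] (4.5,1) -- (2.5,3) -- (-1,3) -- (-3,1) -- (-3,-0.5) -- (-1,-2.5) -- (2.5,-2.5) -- (4.5,-0.5) -- cycle;
        \draw[blue, thick] (2.25,0.25) -- (1,1.5) -- (0.5,1.5) -- (-0.75,0.25) -- (0.5,-1) -- (1,-1) -- cycle;
        \draw[dashed] (-1.5,-1.5) rectangle (1.5,1.5);
        \draw[->] (0,0) -- (-2.4,-2.4);
        \fill (0,0) circle (1.5pt) node[right] {$0$};
        \fill[blue] (-0.25,-0.25) circle (2pt);
        \fill[red] (-1.75,-1.75) circle (2pt);
        \fill (-1.5,-1.5) circle (1.5pt) node[below right] {$v$};
        \node[red] at (3.4,1.5) {$N$};
        \node[blue] at (0.8,0.7) {$M$};
        \node at (-1.15,1.15) {$D$};
    \end{tikzpicture}
    \caption{The ray through the vertex $v$ of $D$ leaves $N$ seven times farther from $0$ than it leaves $M$.}
    \label{fig:sets}
\end{figure}

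The four linear programs of \eqref{eq:main} have the following values.
\begin{equation*}
    \renewcommand{\arraystretch}{1.3}
    \begin{array}{c|cccc}
        v & (\frac32, \frac32) & (\frac32, -\frac32) & (-\frac32, \frac32) & (-\frac32, -\frac32) \\ \hline
        x_v^- & (0, -\frac12) & (0, 1) & (\frac32, -\frac12) & (\frac32, 1) \\
        \lambda^*(x_v^-, v) & 5/6 & 2/3 & 1/3 & 1/6 \\
        r_{X,Y}(v) & 11/5 & 5/2 & 4 & 7
    \end{array}
\end{equation*}
Theorem~\ref{thm:main} (i) gives $r^*_{X,Y} = 7$, reached in the direction $(-1,-1)$. Along the edge directions $(1,0)$, $(0,1)$, $(0,-1)$ and $(-1,0)$, the quotient equals $9/4$, $3$, $5$ and $6$ respectively. The edges thus miss the maximum, while \eqref{eq:edges} shows from these four values alone that $6 \leq r^*_{X,Y} \leq 11$.

The vertices of $X$ cannot replace those of $X - X$ either. Changing $(X,Y)$ into $(X + c, Y - c)$ leaves $M$, $N$ and the quotient unchanged. For $c = (-\frac32, \frac12)$, the nonzero vertices of $X + c$ and their opposites point along $\pm(1,0)$, $\pm(0,1)$ and $\pm(-1,1)$, where the quotient is at most $6$.

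\section{Conclusion}

We have extended the theorem of Bouvier and Ornik from a segment and a polytope to two compact convex sets of any dimension, which answers the question raised at the end of \cite{BO}.
The quotient is maximal at a vertex of $X - X$, and the worst-case performance of any test set $T$ is exactly its efficiency $\theta_X(T)$.
For the edge directions of a polytope of dimension $k$ this efficiency is at least $1/k$, with equality only for parallelotopes.
The directions parallel to the $j$-dimensional faces of a $k$-dimensional cube have efficiency $j/k$. We do not know whether, for $1 < j < k$, the directions parallel to the $j$-dimensional faces of $X - X$ do at least as well for every polytope $X$.

\begin{thebibliography}{99}

\bibitem{ball}
K.~Ball.
Ellipsoids of maximal volume in convex bodies.
\emph{Geometriae Dedicata}, 41:241--250, 1992.

\bibitem{barthe}
F.~Barthe.
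An extremal property of the mean width of the simplex.
\emph{Mathematische Annalen}, 310:685--693, 1998.

\bibitem{BO}
J.-B. Bouvier and M.~Ornik.
The Maximax Minimax Quotient Theorem.
\emph{Journal of Optimization Theory and Applications}, 192:1084--1101, 2022.

\bibitem{linear}
J.-B. Bouvier and M.~Ornik.
Resilience of linear systems to partial loss of control authority.
\emph{Automatica}, 2023. arXiv:2209.08034.

\bibitem{SIAM_CT}
J.-B. Bouvier, K.~Xu, and M.~Ornik.
Quantitative resilience of linear driftless systems.
In \emph{SIAM Conference on Control and its Applications}, 2021. arXiv:2101.12063.

\bibitem{integrators}
J.-B. Bouvier, K.~Xu, and M.~Ornik.
Quantitative resilience of generalized integrators.
\emph{IEEE Transactions on Automatic Control}, 2023. arXiv:2111.04163.

\bibitem{charnes}
A.~Charnes and W.~W. Cooper.
Programming with linear fractional functionals.
\emph{Naval Research Logistics Quarterly}, 9:181--186, 1962.

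\bibitem{john}
F.~John.
Extremum problems with inequalities as subsidiary conditions.
In \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}, pages 187--204. Interscience, 1948.

\bibitem{funk}
A.~Papadopoulos and M.~Troyanov.
From Funk to Hilbert geometry.
In \emph{Handbook of Hilbert Geometry}. European Mathematical Society, 2014. arXiv:1406.6983.

\bibitem{SS}
G.~Schechtman and M.~Schmuckenschl\"ager.
A concentration inequality for harmonic measures on the sphere.
In \emph{Geometric Aspects of Functional Analysis}. Birkh\"auser, 1995.

\bibitem{schneider}
R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}.
Cambridge University Press, second edition, 2014.

\bibitem{sensitivity}
D.~P. Woodruff and T.~Yasuda.
Sharper bounds for $\ell_p$ sensitivity sampling.
In \emph{International Conference on Machine Learning}, 2023.

\end{thebibliography}

\end{document}
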